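# Regularized sampling, best approximation and the question of Smale and Zhou

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a bounded weighted sampling operator on a Hilbert space, and let $\eta^2>\min\sigma(T^*T)$. We study regularized least squares on the closed subspaces $\mathcal W$ with $\|T(I-P_{\mathcal W})\|\le\eta$, assuming neither rich data nor lower frame bounds. For every vector, and more generally every ellipsoid, there is a regularization parameter (possibly infinite) for which the worst error from exact samples over these subspaces *equals* the worst error of best approximation. If $T$ is not bounded below, the single parameter $2\eta^2$ loses a factor less than $1.09$ for every vector. We also give an exact variational formula for the worst error, for every parameter and every continuous source condition, and a sharp estimate for rich data.

Keywords: sampling, regularized least squares, oblique projection, best approximation.
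AMS classification: Primary 47A30, 94A20. Secondary 41A65, 46E22, 65J20.

## 1 Introduction

Smale and Zhou [18] recover a function $f$ of a reproducing kernel Hilbert space $\mathcal H$ from its values on a set $\overline x$ by means of

$$f_\alpha=\arg\min_{h\in\mathcal W}\Big(\sum_{x\in\overline x}\omega_x|h(x)-f(x)|^2+\alpha\|h\|^2\Big),\qquad \mathcal W=\overline{\operatorname{span}}\{k_t:t\in\overline t\}.$$

They asked how large the error is when $f\notin\mathcal W$. Antezana and Corach [2] gave an answer when both families of kernels are frames for their spans and the data are rich. With $Tf=\{\omega_x^{1/2}f(x)\}$, richness means that $\|Th\|^2\ge a\|h\|^2$ on $\mathcal W$ for some $a>0$. In its most favourable form, their estimate is

$$\|f-f_\alpha\|\le\|(I-Q)f\|+\frac{\alpha}{a+\alpha}\|f\|,\tag{1}$$

where $Q$ is an oblique projection onto $\mathcal W$ that depends on $\alpha$.

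For $\alpha=0$ and rich data, sharp constants were found by Adcock, Hansen and Poon [1] and by Berger, Gröchenig and Matz [3]; see also Kindermann [9]. Without rich data, the closest results belong to the theory of discretized Tikhonov regularization. Groetsch [7], Plato and Vainikko [12], Mathé and Pereverzev [10], Hein [8] and Regińska [14] obtain the optimal order of the error under various smoothness conditions. The basic quantity in that theory is $\|T(I-P_{\mathcal W})\|$. In learning theory $f_\alpha$ is the Nyström estimator [15], [17].

We determine the worst error itself, assuming only that $T$ is bounded. Let $S=T^*T$ and $\eta^2>\min\sigma(S)$, and let $\mathcal W$ range over all closed subspaces with $\|T(I-P_{\mathcal W})\|\le\eta$. Our main result (Theorem 3.2) gives, for every $f\in\mathcal H$,

$$\min_{0<\alpha\le\infty}\ \sup_{\mathcal W}\|f-f_\alpha\|=\sup_{\mathcal W}\operatorname{dist}(f,\mathcal W),\tag{2}$$

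where $f_\infty=0$. So in the worst case over this class, the scheme of Smale and Zhou is exactly as accurate as the orthogonal projection, which in general cannot be computed from the samples. The identity rests on an estimate for each individual $\mathcal W$ of the class. For $\alpha>\eta^2$ it reads

$$\|f-f_\alpha\|^2\le\alpha\big\langle(S+\alpha-\eta^2)^{-1}f,f\big\rangle .$$

The optimal parameter in (2) depends on $f$. Section 3.1 treats an arbitrary parameter, and Section 3.2 returns to rich data. All the main estimates allow noisy samples.

## 2 Preliminaries

Hilbert spaces are complex, subspaces are closed, and $\mathcal H\neq\{0\}$. We write $P_{\mathcal W}$ for the orthogonal projection onto $\mathcal W$, $\sigma(A)$ for the spectrum of $A$, and $\gamma(A)$ for its reduced minimum modulus.

### Quadratic forms

We need the following version of the S-lemma (see [13]).

**Lemma 2.1.** *Let $A,B$ be bounded selfadjoint operators, with $\langle Bw_0,w_0\rangle<0$ for some $w_0$. If $\langle Aw,w\rangle\ge0$ whenever $\langle Bw,w\rangle\le0$, then $A+\tau B\ge0$ for some $\tau\ge0$.*

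*Proof.* The numerical range of $A+iB$ is convex by the Toeplitz–Hausdorff theorem, and it misses the open third quadrant. Separating these sets gives $s_1,s_2\ge0$, not both zero, with $s_1A+s_2B\ge0$. Testing on $w_0$ shows that $s_1>0$. ■

We also use the minimax theorem [16]: $\max_\mu\min_\pi\Phi=\min_\pi\max_\mu\Phi$ if $\Phi(\mu,\pi)$ is continuous on a product of compact convex sets, concave in $\mu$ and convex in $\pi$.

### Regularized least squares

Let $\{g_n\}\subset\mathcal H$ and $\omega_n>0$ be finite or countable families such that

$$Tf=\{\omega_n^{1/2}\langle f,g_n\rangle\}$$

defines a bounded operator $T:\mathcal H\to\ell^2$. By the closed graph theorem, this only says that the least squares functional is finite for all $f$. Put $S=T^*T$ and $m=\min\sigma(S)$. Thus $m=0$ unless $\{\omega_n^{1/2}g_n\}$ is a frame for all of $\mathcal H$.

For a subspace $\mathcal W$, write $P=P_{\mathcal W}$ and $S_{\mathcal W}=PS|_{\mathcal W}$. For $0<\alpha<\infty$, the normal equation shows that $\|Th-y\|^2+\alpha\|h\|^2$ is minimized over $\mathcal W$ at $h=\Lambda y$, where

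$$\Lambda=\Lambda_{\mathcal W,\alpha}=(S_{\mathcal W}+\alpha)^{-1}PT^*=PT^*(TPT^*+\alpha)^{-1}.\tag{3}$$

Since $\Lambda\Lambda^*=S_{\mathcal W}(S_{\mathcal W}+\alpha)^{-2}P$, we have $\|\Lambda\|\le1/(2\sqrt\alpha)$. We set $\Lambda_{\mathcal W,\infty}=0$, and define the error operator $E=E_{\mathcal W,\alpha}=I-\Lambda T$.

### The estimate by oblique projections

Let $D=S+\alpha P$. The $D$-selfadjoint projection onto $\mathcal W$ is $Q=(S_{\mathcal W}+\alpha)^{-1}PD$, and

$$E=(I-Q)+\alpha(S_{\mathcal W}+\alpha)^{-1}P.$$

This gives (1) when $S_{\mathcal W}\ge a$. If the data are rich and $F$ is the synthesis operator of a frame for $\mathcal W$, one may take $a=\gamma(TF)^2/\|F\|^2$. Then

$$\frac{\alpha}{a+\alpha}\le\frac{\alpha\|F\|^2}{\gamma(TF)^2+\alpha\gamma(F)^2},$$

so (1) implies the estimate of [2, Propositions 3.8 and 4.2]. We read that estimate as its proof requires, with the weights included in $D$ and with $\gamma(TF)$ squared.

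## 3 Sampling in abstract Hilbert spaces

In place of richness, we measure how strongly the samples respond to vectors orthogonal to $\mathcal W$.

**Definition 3.1.** *For $\eta>0$, let $\mathcal A_\eta$ be the family of subspaces $\mathcal W$ with $\|T(I-P_{\mathcal W})\|\le\eta$. For a bounded operator $V$ from a Hilbert space $\mathcal K$ into $\mathcal H$, and for $f\in\mathcal H$, put*

$$\Delta_\eta(V)=\sup_{\mathcal W\in\mathcal A_\eta}\|(I-P_{\mathcal W})V\|,\qquad \Delta_\eta(f)=\sup_{\mathcal W\in\mathcal A_\eta}\operatorname{dist}(f,\mathcal W).$$

The operator $V$ describes the ellipsoid $\{Vv:\|v\|\le1\}$, which need not be related to $S$. A single vector corresponds to $\mathcal K=\mathbb C$ and $Vv=vf$.

**Theorem 3.2.** *Let $\eta^2>m$ and let $V:\mathcal K\to\mathcal H$ be bounded. There is $\alpha_*\in[\eta^2-m,\infty]$, depending only on $T$, $V$ and $\eta$, such that for all $\mathcal W\in\mathcal A_\eta$, $f=Vv$ and $e\in\ell^2$,*

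$$\|f-\Lambda_{\mathcal W,\alpha_*}(Tf+e)\|^2\le\Delta_\eta(V)^2\|v\|^2+\frac{\|e\|^2}{\eta^2}.\tag{4}$$

*If $m=0$, the last term can be divided by $3$. In particular,*

$$\min_{0<\alpha\le\infty}\ \sup_{\mathcal W\in\mathcal A_\eta}\|E_{\mathcal W,\alpha}V\|=\Delta_\eta(V).\tag{5}$$

**Remark 3.3.** No procedure with values in $\mathcal W$, linear or not, has a worst error smaller than $\Delta_\eta(V)$, even if it is given $f$ itself. The condition $\eta^2>m$ excludes very little, since $\mathcal A_\eta=\{\mathcal H\}$ when $\eta^2<m$. ▲

The proof uses two lemmas. The first provides coordinates in which $E^*$ and $\Lambda^*$ contain no inverse operator.

**Lemma 3.4.** *Let $0<\alpha<\infty$. The map $(p,w)\mapsto z=p+w+\alpha^{-1}Sp$ is a bijection of $\mathcal W\times\mathcal W^\perp$ onto $\mathcal H$. With $u=p+w$, we have $E^*z=u$, $\Lambda^*z=\alpha^{-1}Tp$ and*

$$\|z\|^2=\|u\|^2+\frac2\alpha\operatorname{Re}\langle Tu,Tp\rangle+\frac{\|Sp\|^2}{\alpha^2}.\tag{6}$$

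*Proof.* Given $z$, applying $P$ forces $p=\alpha(S_{\mathcal W}+\alpha)^{-1}Pz$. For this $p$, the vector $w=z-p-\alpha^{-1}Sp$ lies in $\mathcal W^\perp$. By (3), $\Lambda^*z=\alpha^{-1}Tp$, so $E^*z=z-\alpha^{-1}Sp=u$. Expanding $\|u+\alpha^{-1}Sp\|^2$ gives (6). ■

**Lemma 3.5.** *Let $\mathcal W\in\mathcal A_\eta$ and $0<\alpha<\infty$. Put*

$$N_\alpha=I+\frac{S-\eta^2}{\alpha},\qquad \kappa=\alpha+\max\{m,\,2\eta\sqrt\alpha\}.$$

*Then*

$$EN_\alpha E^*+\kappa\,\Lambda\Lambda^*\le I.\tag{7}$$

*Consequently, if $VV^*\le c^2N_\alpha$ with $c>0$, then for $f=Vv$ and $e\in\ell^2$,*

$$\|f-\Lambda(Tf+e)\|^2\le c^2\|v\|^2+\|e\|^2/\kappa.\tag{8}$$

*Proof.* We use the notation of Lemma 3.4. Since $w=u-p$ belongs to $\mathcal W^\perp$,

$$2\operatorname{Re}\langle Tu,Tp\rangle=\|Tu\|^2+\|Tp\|^2-\|Tw\|^2,\qquad \|Tw\|^2\le\eta^2\|w\|^2=\eta^2(\|u\|^2-\|p\|^2).$$

Substituting in (6) gives

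$$\|z\|^2\ge\langle N_\alpha u,u\rangle+\alpha^{-2}\big(\alpha\|Tp\|^2+\alpha\eta^2\|p\|^2+\|Sp\|^2\big).$$

Now $\|Sp\|^2\ge m\|Tp\|^2$, and also

$$\alpha\eta^2\|p\|^2+\|Sp\|^2\ge2\eta\sqrt\alpha\,\|p\|\,\|Sp\|\ge2\eta\sqrt\alpha\,\|Tp\|^2.$$

Hence $\|z\|^2\ge\langle N_\alpha E^*z,E^*z\rangle+\kappa\|\Lambda^*z\|^2$, which is (7).

Under the hypothesis of (8) we have $N_\alpha\ge0$, and the error vector is $EVv-\Lambda e$. By the Cauchy–Schwarz inequality and (7),

$$\begin{aligned}|\langle EVv-\Lambda e,z\rangle|&\le c\|v\|\,\|N_\alpha^{1/2}E^*z\|+\|e\|\,\|\Lambda^*z\|\\&\le\big(c^2\|v\|^2+\|e\|^2/\kappa\big)^{1/2}\|z\|.\qquad\blacksquare\end{aligned}$$

*Proof of Theorem 3.2.* If $V=0$, take $\alpha_*=\infty$. Otherwise write $\Delta=\Delta_\eta(V)$, and let $w$ be a unit vector with $\|Tw\|\le\eta$. The hyperplane $\mathcal W=w^\perp$ belongs to $\mathcal A_\eta$, and $\|(I-P_{\mathcal W})V\|=\|V^*w\|$. By homogeneity,

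$$\|V^*w\|\le\Delta\|w\|\quad\text{whenever}\quad\langle(S-\eta^2)w,w\rangle\le0.$$

Since $\eta^2>m$, the last form is negative on a nonempty open set. As $V^*$ cannot vanish on that set, $\Delta>0$. Lemma 2.1 gives $\tau\ge0$ with

$$VV^*\le\Delta^2I+\tau(S-\eta^2).\tag{9}$$

If $\tau=0$, then $\|V\|\le\Delta$ and $\alpha_*=\infty$ works. If $\tau>0$, put $\alpha_*=\Delta^2/\tau$. Then (9) reads $VV^*\le\Delta^2N_{\alpha_*}$. In particular $N_{\alpha_*}\ge0$, that is, $\alpha_*\ge\eta^2-m$. Thus $\kappa\ge\alpha_*+m\ge\eta^2$, and $\kappa\ge3\eta^2$ when $m=0$. Now (8) gives (4).

Taking $e=0$ proves one inequality in (5). The other holds because $(I-P)E=I-P$ for every $\alpha$. ■

For the usual smoothness classes the parameter is explicit.

**Corollary 3.6.** *Let $\eta>0$, $\mathcal W\in\mathcal A_\eta$, $0<\alpha<\infty$ and $h=\Lambda_{\mathcal W,\alpha}(Tf+e)$.*

1. *If $\alpha>\eta^2-m$, then for every $f\in\mathcal H$,*
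$$\|f-h\|^2\le\alpha\big\langle(S+\alpha-\eta^2)^{-1}f,f\big\rangle+\frac{\|e\|^2}{\alpha+2\eta\sqrt\alpha}.$$

2. *Let $\psi:[0,\infty)\to[0,\infty)$ be continuous and concave, with a positive derivative at $\eta^2$. If $f=\psi(S)^{1/2}v$ and $\alpha=\psi(\eta^2)/\psi'(\eta^2)$, then*
$$\|f-h\|^2\le\psi(\eta^2)\|v\|^2+\frac{\|e\|^2}{3\eta^2}.$$
*In particular, if $f=S^\nu v$ with $0<\nu\le\frac12$, $\alpha=\eta^2/(2\nu)$ and $e=0$, then $\|f-h\|\le\eta^{2\nu}\|v\|$.*

3. *If $\eta=\|T(I-P)\|$, then for this individual subspace*
$$\|E_{\mathcal W,\eta^2}T^*\|=\|(I-P)T^*\|=\eta.$$

*Proof.* For item 1, apply (8) with $V=N_\alpha^{1/2}$ and $c=1$.

For item 2, the graph of $\psi$ lies below its tangent at $\eta^2$. Evaluating at $0$ gives $\alpha\ge\eta^2$, and evaluating on $\sigma(S)$ gives $\psi(S)\le\psi(\eta^2)N_\alpha$. So (8) applies, with $\kappa\ge3\eta^2$.

For item 3, use (8) with $V=T^*$ and $S=\eta^2N_{\eta^2}$, together with $(I-P)E=I-P$. ■

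**Remark 3.7.** Item 3 characterizes the scheme among the procedures that use only $T|_{\mathcal W}$, $\eta$ and the data. Indeed, extend a given $T_0:\mathcal W\to\ell^2$ to $\mathcal H=\mathcal W\oplus\ell^2$ by $T(h\oplus c)=T_0h+\eta c$. Then $T^*v=T_0^*v\oplus\eta v$. Suppose that a map $\Phi:\ell^2\to\mathcal W$, not necessarily linear, satisfies $\|T^*v-\Phi(TT^*v)\|\le\eta\|v\|$ for all $v$. This forces $\Phi((T_0T_0^*+\eta^2)v)=T_0^*v$, so $\Phi=\Lambda_{\mathcal W,\eta^2}$ by (3). ▲

**Remark 3.8.** If $m=0$, then $\theta=\eta^2/\alpha_*$ lies in $[0,1]$, and (9) becomes

$$VV^*\le\Delta_\eta(V)^2\big((1-\theta)I+\theta\eta^{-2}S\big).\tag{10}$$

It follows that in this case $\Delta_\eta(f)$ is a $K$-functional:

$$\Delta_\eta(f)=\inf_{v\in\ell^2}\big(\|f-T^*v\|+\eta\|v\|\big).\tag{11}$$

The inequality $\le$ is the triangle inequality. For the converse, recall Douglas' theorem [4]: $VV^*\le c^2ZZ^*$ implies $V=ZY$ with $\|Y\|\le c$. By (10), we can therefore write $f=\sqrt{1-\theta}\,u+\sqrt\theta\,\eta^{-1}T^*v$ with $\|u\|^2+\|v\|^2\le\Delta_\eta(f)^2$. The infimum is then at most $\sqrt{1-\theta}\|u\|+\sqrt\theta\|v\|\le\Delta_\eta(f)$. ▲

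**Example 3.9.** The gain over (1) can be arbitrarily large, even for rich data and after optimizing (1) in $\alpha$. Let $0<\eta<1$, $\mathcal H=\mathbb C^3$ and $\mathcal W=\mathbb C^2\oplus0$. Take unit weights and

$$g_1=(1,0,0),\qquad g_2=(0,\eta^2,\eta),\qquad f=g_1+g_2=T^*(1,1).$$

Then $\|T(I-P)\|=\eta$, the richness constant is $a=\eta^4$, and $(I-Q)f=(0,-a/(a+\alpha),\eta)$. So the right side of (1) is at least $1$ for every $\alpha$. Corollary 3.6 gives $\|E_{\mathcal W,\eta^2}f\|\le\sqrt2\,\eta$. ▲

### 3.1 An arbitrary regularization parameter

We now fix $\alpha$. For each sampling operator and each source condition $f=\varphi(S)v$, the worst error is determined by $2\times2$ matrices indexed by $\sigma(S)$. Neither monotonicity nor concavity of $\varphi$ is needed.

**Theorem 3.10.** *Let $0<\alpha<\infty$, $\eta^2>m$ and $\varepsilon\ge0$, and let $\varphi$ be real and continuous on $\sigma(S)$. Let $\mathcal E$ be the least constant such that*

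$$\|f-\Lambda_{\mathcal W,\alpha}(Tf+\varepsilon e)\|^2\le\mathcal E\,(\|v\|^2+\|e\|^2)$$

*for all $\mathcal W\in\mathcal A_\eta$, $f=\varphi(S)v$ and $e\in\ell^2$. Put $\zeta(\lambda)=1+\lambda/\alpha$. Then $\mathcal E$ is the infimum of the numbers $c\ge0$ for which there are $\mu\in\mathbb R$ and $\tau\ge0$ with*

$$\begin{pmatrix}c\zeta(\lambda)^2-\varphi(\lambda)^2-\varepsilon^2\lambda/\alpha^2&c\zeta(\lambda)-\varphi(\lambda)^2-\mu\\ c\zeta(\lambda)-\varphi(\lambda)^2-\mu&c-\varphi(\lambda)^2+\tau(\lambda-\eta^2)\end{pmatrix}\ge0\quad\text{for all }\lambda\in\sigma(S).\tag{12}$$

*Proof.* Define functions on $\sigma(S)$ by

$$A=c\zeta^2-\varphi^2-\varepsilon^2\lambda/\alpha^2,\qquad B=c\zeta-\varphi^2,\qquad C=c-\varphi^2,$$

and consider the form

$$\begin{aligned}q_c(p,w)&=c\|\zeta(S)p+w\|^2-\|\varphi(S)(p+w)\|^2-\varepsilon^2\alpha^{-2}\|Tp\|^2\\&=\langle A(S)p,p\rangle+2\operatorname{Re}\langle B(S)w,p\rangle+\langle C(S)w,w\rangle.\end{aligned}$$

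By Lemma 3.4, the adjoint of $(v,e)\mapsto E\varphi(S)v-\varepsilon\Lambda e$ sends $z=\zeta(S)p+w$ to $(\varphi(S)(p+w),-\varepsilon\alpha^{-1}Tp)$. A pair $(p,w)$ lies in $\mathcal W\times\mathcal W^\perp$ for some $\mathcal W\in\mathcal A_\eta$ if and only if

$$p\perp w\quad\text{and}\quad\|Tw\|\le\eta\|w\|.\tag{13}$$

For the "if" part, take $\mathcal W=w^\perp$. Hence $c\ge\mathcal E$ if and only if $q_c\ge0$ on all pairs satisfying (13).

If (12) holds, the spectral theorem gives

$$q_c(p,w)\ge2\mu\operatorname{Re}\langle w,p\rangle+\tau\big(\eta^2\|w\|^2-\|Tw\|^2\big)$$

for all $p,w$. Thus $c\ge\mathcal E$.

Conversely, let $c>\mathcal E$. Since $q_{\mathcal E}(p,0)\ge0$, we have $q_c(p,0)\ge(c-\mathcal E)\|p\|^2$. So $A>0$ on $\sigma(S)$. Put

$$J=[\min B,\max B],\qquad\Gamma_\mu=C-\frac{(B-\mu)^2}{A}.$$

Given a unit vector $w$ with $\|Tw\|\le\eta$, choose

$$\mu=\frac{\langle(B/A)(S)w,w\rangle}{\langle(1/A)(S)w,w\rangle}\in J,\qquad p=-\Big(\frac{B-\mu}{A}\Big)(S)\,w.$$

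Then $p\perp w$, and therefore $0\le q_c(p,w)=\langle\Gamma_\mu(S)w,w\rangle$. So the scalar spectral measure $\pi$ of every such $w$ satisfies

$$\max_{\mu\in J}\int\Gamma_\mu\,d\pi\ge0.\tag{14}$$

We claim that (14) holds on the whole weak\* compact convex set $\Pi$ of probability measures on $\sigma(S)$ with mean at most $\eta^2$. The left side of (14) is weak\* continuous, because it is a continuous function of three integrals. By mixing with the point mass at $m<\eta^2$, we see that the finitely supported measures $\sum\pi_j\delta_{\lambda_j}$ with mean less than $\eta^2$ are dense in $\Pi$. For such a measure, choose unit vectors $w_j$ in the spectral subspaces of small disjoint open intervals around the $\lambda_j$, and put $w=\sum\pi_j^{1/2}w_j$. As the intervals shrink, the spectral measure of $w$ tends to the given one, and eventually $\|Tw\|<\eta$. This proves the claim.

The integral in (14) is concave in $\mu$ and affine in $\pi$. By the minimax theorem, a single $\mu\in J$ makes it nonnegative on all of $\Pi$. Thus $\langle\Gamma_\mu(S)w,w\rangle\ge0$ whenever $\|Tw\|\le\eta\|w\|$. Lemma 2.1 gives $\tau\ge0$ with $\Gamma_\mu(\lambda)+\tau(\lambda-\eta^2)\ge0$ on $\sigma(S)$. This expression is the Schur complement of the positive entry $A(\lambda)$ in (12), so (12) holds. ■

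The next result gives the exact cost of choosing $\alpha$ without any knowledge of $f$.

**Proposition 3.11.** *Let $\eta>0$, $0<\alpha<\infty$ and $r=\eta^2/\alpha$. Let $\beta\in(0,1)$ solve $2\beta^2=r(1-\beta)$, and put*

$$C_r=\max\Big\{\frac1{\sqrt{1-\beta^2}},\ \frac{1+r}{2\sqrt r}\Big\}.$$

*If $m=0$, then for all $\mathcal W\in\mathcal A_\eta$, $f\in\mathcal H$ and $e\in\ell^2$,*

$$\|f-\Lambda(Tf+e)\|\le C_r\,\Delta_\eta(f)+\frac{\|e\|}{2\sqrt\alpha}.$$

*No constant smaller than $C_r$ works for all $T$ with $m=0$. For $\alpha=2\eta^2$ we have $\beta=(\sqrt{17}-1)/8$ and $C_r<1.09$.*

*Proof.* By (10),

$$\|Ef\|^2\le\Delta_\eta(f)^2\big((1-\theta)\|E\|^2+\theta\eta^{-2}\|ET^*\|^2\big).$$

Since $\|\Lambda\|\le1/(2\sqrt\alpha)$, it is enough to show that

$$\|E\|^2\le\frac1{1-\beta^2},\qquad\|ET^*\|\le\frac{\alpha+\eta^2}{2\sqrt\alpha}.\tag{15}$$

For the first bound, expand $\|\alpha^{-1}Sp-\beta p+\beta^2w\|^2\ge0$ and insert the resulting lower bound for $\alpha^{-2}\|Sp\|^2$ in (6). Completing the square in $Tp$, we get

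$$\begin{aligned}\|z\|^2-\|u\|^2&\ge\frac{2(1+\beta)}\alpha\Big(\|Tp\|^2+(1-\beta)\operatorname{Re}\langle Tw,Tp\rangle\Big)-\beta^2\|p\|^2-\beta^4\|w\|^2\\&\ge-\frac{(1+\beta)(1-\beta)^2}{2\alpha}\|Tw\|^2-\beta^2\|p\|^2-\beta^4\|w\|^2\\&\ge-\beta^2\|u\|^2.\end{aligned}$$

The last step uses $\|Tw\|\le\eta\|w\|$ and $r(1+\beta)(1-\beta)^2/2=\beta^2(1-\beta^2)$. Since $u=E^*z$, the first bound follows.

For the second, let $R=T(I-P)T^*$, so that $0\le R\le\eta^2$. By (3),

$$ET^*v=(I-P)T^*v+\Lambda(\alpha-R)v.$$

The two summands are orthogonal. Hence

$$\|ET^*v\|^2\le\langle Rv,v\rangle+\frac{\|(\alpha-R)v\|^2}{4\alpha}=\frac{\|(\alpha+R)v\|^2}{4\alpha}\le\frac{(\alpha+\eta^2)^2}{4\alpha}\|v\|^2.$$

To see that $C_r$ is sharp, take $\mathcal H=\mathbb C^2$, $\mathcal W=\mathbb C\oplus0$ and $T(f_1,f_2)=\sqrt s\,f_1+\eta f_2$. For $s=\alpha$, the second bound in (15) is an equality. For $s=\beta\alpha$, every step in the proof of the first bound is an equality at $p=(1,0)$ and $w=(0,-\eta\sqrt s/(\alpha\beta^2))$. Sharpness follows because $\Delta_\eta(f)\le\|f\|$ and $\Delta_\eta(T^*v)\le\eta\|v\|$. ■

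### 3.2 The case of rich data

When the data are rich, small values of $\alpha$ are also safe. The following estimate covers that regime and involves the distance to the individual subspace. It also allows $a=0$.

**Proposition 3.12.** *Let $0<\alpha<\infty$ and $0\le a\le b$. Suppose that $\mathcal W\in\mathcal A_\eta$, $S_{\mathcal W}\ge a$ and $S\le b$. Put $\rho=\|Pf\|$, $d=\operatorname{dist}(f,\mathcal W)$ and $\varepsilon=\|e\|$. Then*

$$\|f-\Lambda(Tf+e)\|^2\le d^2+\max_{a\le s\le b}\left(\frac{\alpha\rho+\sqrt s\,\big(\varepsilon+d\min\{\eta,\sqrt{b-s}\}\big)}{s+\alpha}\right)^2.$$

*For every choice of $\alpha,a,b,\eta,\rho,d,\varepsilon$, equality holds in an example with $\mathcal H=\mathbb C^2$.*

*Proof.* The component of the error in $\mathcal W^\perp$ has norm $d$. By (3), its component $u$ in $\mathcal W$ satisfies

$$(S_{\mathcal W}+\alpha)u=\alpha Pf-PS(I-P)f-PT^*e.$$

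Assume $u\ne0$. Choose a unit vector $p\in\mathcal W$ such that $(S_{\mathcal W}+\alpha)p$ is a positive multiple of $u$, and put $s=\|Tp\|^2\in[a,b]$. Then

$$\begin{aligned}(s+\alpha)\|u\|&\le\|(S_{\mathcal W}+\alpha)p\|\,\|u\|=\langle(S_{\mathcal W}+\alpha)u,p\rangle\\&\le\alpha\rho+d\,\|(I-P)Sp\|+\varepsilon\sqrt s.\end{aligned}$$

We have $\|(I-P)Sp\|\le\eta\sqrt s$, and also $\|(I-P)Sp\|^2=\|Sp\|^2-\|PSp\|^2\le bs-s^2$. This proves the estimate.

For equality, take a maximizing $s$ and $\mathcal W=\mathbb C\oplus0$, and set

$$T(f_1,f_2)=\sqrt s\,f_1+\min\{\eta,\sqrt{b-s}\}f_2,\qquad f=(\rho,-d),\qquad e=-\varepsilon.\qquad\blacksquare$$

## 4 Sampling in reproducing kernel Hilbert spaces

Let $\mathcal H$ be a reproducing kernel Hilbert space on a set $X$, with kernel $k$. Let $\overline t\subset X$ be arbitrary, and let $\mathcal H_{k,\overline t}$ be the closed span of $\{k_t\}_{t\in\overline t}$. Let $\overline x\subset X$ be finite or countable, with weights $\omega_x>0$, and write $\|c\|_\omega^2=\sum_{x\in\overline x}\omega_x|c_x|^2$. We assume that $Tf=\{\omega_x^{1/2}f(x)\}$ is bounded. Then $Sf=\sum_x\omega_xf(x)k_x$.

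The orthogonal complement of $\mathcal H_{k,\overline t}$ consists of the functions that vanish on $\overline t$. So $\mathcal H_{k,\overline t}\in\mathcal A_\eta$ if and only if

$$\sum_{x\in\overline x}\omega_x|g(x)|^2\le\eta^2\|g\|_{\mathcal H}^2\quad\text{for all }g\in\mathcal H\text{ with }g|_{\overline t}=0.\tag{16}$$

For finite sets, the least such $\eta^2$ is computed from the kernel matrices. With $D_\omega=\operatorname{diag}(\omega_x)$, it equals

$$\big\|D_\omega^{1/2}\big(K_{\overline x,\overline x}-K_{\overline x,\overline t}K_{\overline t,\overline t}^\dagger K_{\overline t,\overline x}\big)D_\omega^{1/2}\big\|.$$

In this setting the results of Section 3 take the following form.

**Proposition 4.1.** *Let $\eta>0$ satisfy (16). For $f\in\mathcal H$ and $\|\xi\|_\omega<\infty$, let $\widehat f_\infty=0$ and*

$$\widehat f_\alpha=\arg\min_{h\in\mathcal H_{k,\overline t}}\Big(\sum_{x\in\overline x}\omega_x|h(x)-f(x)-\xi_x|^2+\alpha\|h\|_{\mathcal H}^2\Big).$$

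1. *If $\eta^2<\alpha<\infty$, then*
$$\|f-\widehat f_\alpha\|_{\mathcal H}^2\le\alpha\big\langle(S+\alpha-\eta^2)^{-1}f,f\big\rangle+\frac{\|\xi\|_\omega^2}{\alpha+2\eta\sqrt\alpha}.$$

2. *If $f=\sum_x\omega_xc_xk_x$ with $\|c\|_\omega<\infty$, then*
$$\|f-\widehat f_{\eta^2}\|_{\mathcal H}^2\le\eta^2\|c\|_\omega^2+\frac{\|\xi\|_\omega^2}{3\eta^2}.$$
*If $\eta$ is the least constant in (16), no method with values in $\mathcal H_{k,\overline t}$ admits a smaller coefficient of $\|c\|_\omega^2$.*

3. *Suppose that $T$ is not bounded below, and put*
$$\Delta=\inf_c\Big(\Big\|f-\sum_x\omega_xc_xk_x\Big\|_{\mathcal H}+\eta\|c\|_\omega\Big).$$
*There is $\alpha_*\in[\eta^2,\infty]$, depending only on $T$, $f$ and $\eta$, such that*
$$\|f-\widehat f_{\alpha_*}\|_{\mathcal H}^2\le\Delta^2+\frac{\|\xi\|_\omega^2}{3\eta^2}.$$
*Moreover,*
$$\|f-\widehat f_{2\eta^2}\|_{\mathcal H}\le1.09\,\Delta+\frac{\|\xi\|_\omega}{2\sqrt2\,\eta}.$$

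*Proof.* Put $e_x=\omega_x^{1/2}\xi_x$ and $v_x=\omega_x^{1/2}c_x$, so that $T^*v=\sum_x\omega_xc_xk_x$. Item 1 is Corollary 3.6(1). Item 2 follows from (8) with $V=T^*$ and from Corollary 3.6(3). Item 3 combines (11), Theorem 3.2 and Proposition 3.11. ■

**Example 4.2.** Let $k(x,y)=\min\{x,y\}-xy$ on $(0,1)$, so that $\mathcal H=H_0^1(0,1)$ with norm $\|f'\|_{L^2}$. A finite set $\overline t$ divides $(0,1)$ into open intervals $I_j$, and $\mathcal H_{k,\overline t}$ is the corresponding space of linear splines. If $g$ vanishes on $\overline t$, then $|g(x)|^2\le\frac14|I_j|\int_{I_j}|g'|^2$ for $x\in I_j$. So (16) holds whenever

$$\eta^2\ge\frac14\max_j\,|I_j|\sum_{x\in\overline x\cap I_j}\omega_x.$$

Proposition 4.1 therefore applies on every mesh, even when many consecutive intervals contain no sample and the data are not rich. ▲

**Concluding remarks.** The supremum in (2) runs over all of $\mathcal A_\eta$, including subspaces that are not spanned by kernels. One cannot replace $\Delta_\eta(f)$ by a multiple of the distance to the given subspace, as any nonzero $f\in\mathcal W$ with $Tf=0$ shows. Corollary 3.6(3) and Proposition 4.1(2), on the other hand, are optimal for each fixed subspace.

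For concave $\psi$, the approximation bound $\|(I-P)\psi(S)^{1/2}\|^2\le\psi(\eta^2)$ is known from the work of Mathé and Pereverzev [10]. Corollary 3.6(2) shows that the reconstruction from samples obeys the same bound, with no additional factor and no bias term.

The idea of obtaining a regularization parameter from a multiplier comes from optimal recovery; see Melkman and Micchelli [11] and Foucart and Liao [6]. There the constraints bear on the signal and the noise, and the benchmark is the best method for the given information. Here the constraint bears on the reconstruction space, and the benchmark is best approximation. Computing a worst case through multipliers, as in Theorem 3.10, is also in the spirit of Drori and Teboulle [5]. To our knowledge, inequality (7), identity (5) and the characterization (12) are new. ▲
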